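# Sound Observation Rules for Partially Observable Mean Field Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In partially observable mean field reinforcement learning, each agent acts as if the few agents it sees were the whole population. We determine exactly when this is harmless in monotone games. Let $K(z,z')$ be the probability that an agent at $z$ sees one at $z'$, assumed symmetric. For pairwise rewards, local observation reproduces the mean field equilibrium for every placement of the agents if and only if $K$ is positive semidefinite. For general monotone rewards, it does so if and only if $K$ is a Green kernel.

Hence a fixed observation radius fails even in a two-action congestion game. Exponentially decaying visibility works for pairwise rewards in every dimension, and for all monotone rewards on a line. In the plane, no rule under which visibility decreases with distance works for all monotone games, although a suitable local rule exists on a grid. When the condition on $K$ holds, a $Q$-learning algorithm with Dirichlet sampling learns the equilibrium at a rate independent of the number of agents, even if they move and each sees only a few others. With a fixed radius, the same algorithm can converge to the Nash $Q$-values with probability zero.

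## 1 Introduction

Mean field methods make multi-agent reinforcement learning tractable by letting each agent respond to one aggregate, the distribution of states and actions in the population [2, 3]. An agent in a large system rarely sees this aggregate. Subramanian, Taylor, Crowley and Poupart [1] proposed estimating it from the visible agents, under two models of visibility: a *Fixed Observation Radius* (FOR) and *Probabilistic Distance-based Observability* (PDO). Their experiments favour this approach. Their theorem concerns the FOR update, but it is proved with every agent visible, and its error bound contains a term that does not shrink with data. They give no theorem for PDO.

This leaves open whether a population of agents who respond only to what they see reaches the mean field equilibrium. The main obstacle is not sampling noise. Agents with different neighbours act differently, and these differences can confirm one another. The population may settle into a spatial pattern in which every local estimate is accurate and every agent responds optimally to it, while the population as a whole is out of equilibrium.

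Our contributions are to (1) characterize the observation rules that exclude such patterns, both for pairwise and for general monotone games, (2) classify FOR and PDO, and prove an impossibility theorem for distance-based rules in the plane, (3) prove finite-time convergence of policies and $Q$-values whenever the characterization allows it, and (4) show that learning can fail otherwise. Complete proofs are in Appendix A.

## 2 Background Concepts

**Mean field games.** Fix finite state and action sets $\mathcal S,\mathcal A$, a horizon $H$, and $L=|\mathcal S||\mathcal A|$. In each episode every agent starts from a fixed distribution and follows transition kernels $\mathcal T_h(s'|s,a)$, independently of the others. A *mean field* $\mu=(\mu_1,\dots,\mu_H)$ is a sequence of distributions on $\mathcal S\times\mathcal A$, and $\mathcal M$ is the set of mean fields. The state-action distributions of a policy form its *occupancy*. Occupancies form a compact convex set $\mathcal X\subseteq\mathcal M$.

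A mean field determines a reward table $F(\mu)\in[0,1]^{HL}$, and occupancy $x$ earns $\langle F(\mu),x\rangle$. We assume $\|F(\mu)-F(\mu')\|_\infty\le\Lambda\|\mu-\mu'\|_1$. The exploitability of $\mu\in\mathcal X$ is
$$\mathrm{Ex}(\mu)=\max_{x\in\mathcal X}\langle F(\mu),x-\mu\rangle\ge0,$$
and $\mu$ is a *Nash equilibrium* if $\mathrm{Ex}(\mu)=0$. A *one-step game* has one state and $H=1$. There, $\mu$ is the mean action.

**Monotone games.** The game is *monotone* [3] if $\langle F(\mu)-F(\mu'),\mu-\mu'\rangle\le0$ on $\mathcal M$. Congestion games and symmetric zero-sum games are examples. The game is *pairwise* if $F$ is affine, so that rewards are averages of two-agent interactions, as in the decomposition used by Yang et al. [2].

**Boltzmann policies.** For a table $R\in\mathbb R^{HL}$ and a temperature $\tau>0$, put $V_{H+1}=0$ and
$$Q_h(s,a)=R_h(s,a)+\sum_{s'}\mathcal T_h(s'|s,a)V_{h+1}(s'),\qquad V_h(s)=\tau\log\sum_a e^{Q_h(s,a)/\tau}.\tag{1}$$
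Write $Q_R$ for this function, $\pi_R\propto e^{Q_R/\tau}$ for its policy, and $x(R)$ for the occupancy of $\pi_R$. A monotone game has a unique $\mu^\tau$ with $\mu^\tau=x(F(\mu^\tau))$, and $\mathrm{Ex}(\mu^\tau)\le\tau H\log|\mathcal A|$ (Lemma 4). Let $Q^\tau=Q_{F(\mu^\tau)}$. If the Nash equilibrium is unique, then by compactness $\mu^\tau$ tends to it and $Q^\tau$ tends to the Nash $Q$-function as $\tau\to0$.

## 3 Partial Observability: Visibility Kernels

A *visibility kernel* on a set of locations is a symmetric function $K$ with values in $[0,1]$ and $K(z,z)=1$. We identify two locations if $K(z,\cdot)=K(z',\cdot)$.

A *population* places $N$ agents at locations $z_1,\dots,z_N$, not necessarily distinct. Locations are separate from the states in $\mathcal S$ and are fixed within an episode. Agent $i$ sees agent $j$ with probability $W_{ij}=K(z_i,z_j)$, so it always counts itself. Given occupancies $x_1,\dots,x_N$, define
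$$d_i=\sum_jW_{ij},\qquad y_i=\frac1{d_i}\sum_jW_{ij}x_j,\qquad \bar x=\frac1N\sum_jx_j.\tag{2}$$
We call $y_i$ the *view* of agent $i$. It is the estimate of the mean field that the agent would obtain from unlimited data. The true mean field is $\bar x$.

**Definition 1.** A profile is a *local equilibrium* if each $x_i$ maximizes $\langle F(y_i),\cdot\rangle$ over $\mathcal X$. The kernel $K$ is *sound* for a class of games if, for every game in the class and every population, all views in every local equilibrium are Nash equilibria.

Under a sound kernel, every agent in a local equilibrium computes a Nash $Q$-function. Our negative results produce a strong form of failure.

**Definition 2.** A *trap* consists of a population, a one-step game whose $F$ is the gradient of a smooth strongly concave function, and a local equilibrium such that each agent plays its unique best action, at least two actions are used, and $\mathrm{Ex}(\bar x)>0$.

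The game in a trap is monotone and has exactly one Nash equilibrium. Agents playing different actions must have different views, so a trap refutes soundness. Replacing every agent by the same number of copies preserves a trap, so its error does not vanish as $N\to\infty$.

**Definition 3.** $K$ is *positive semidefinite* (PSD) if every finite matrix $G=(K(z_u,z_v))$ is. It is a *Green kernel* if, for distinct locations, $G$ is positive definite and $G^{-1}$ has no positive off-diagonal entry.

The name comes from potential theory. Green functions of killed reversible Markov chains have this property [16, 17].

## 4 Partial Observability: FOR and PDO

The two settings of [1] are
$$K_{\rm FOR}(z,z')=\mathbf 1\{|z-z'|\le\rho\},\qquad K_{\rm PDO}(z,z')=e^{-\lambda|z-z'|},$$
where $\rho,\lambda>0$, and $\lambda=1$ in [1].

Here is a local equilibrium that goes wrong under FOR. Place three equal groups on a line with spacing $\rho$. Action 1 pays $1-\mu(1)$ and action 0 pays $7/12$, so the Nash equilibrium has $\mu(1)=5/12$. Let only the middle group play 1. It sees a fraction $1/3$ playing 1 and strictly prefers 1. The outer groups see a fraction $1/2$ and strictly prefer 0. Nobody wishes to change, and $\bar x(1)=1/3$. This happens although every agent sees at least two thirds of the population.

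Under PDO an agent may see far fewer others. We will show that it nevertheless admits no such example with pairwise rewards.

## 5 Algorithm Implementation

To isolate partial observability, we let each agent know its own rewards and transitions. What it must learn is the behaviour of the population. Algorithm 1 keeps the Dirichlet sampling and Boltzmann exploration of [1]. Unlike [1], it computes $Q$ from an averaged reward table, restarts the counts from a zero prior in each round, and ties the learning rate to the number of sightings.

> **Algorithm 1** (agent $i$; temperature $\tau$, round length $m\ge1$, sample size $S\ge1$).
>
> Choose any $R_i\in[0,1]^{HL}$ and set $M_i=0$. In each round:
>
> 1. Compute $Q_i=Q_{R_i}$ from (1) and play $\pi_{R_i}$ for $m$ episodes.
> 2. Let $n_i$ be the number of trajectories seen, including the agent's own. Let $c_{i,h}(s,a)$ count those that visit $(s,a)$ at step $h$.
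> 3. For each $h$, let $\tilde a_{i,h}$ be the average of $S$ independent draws from $\mathrm{Dirichlet}(c_{i,h})$. Coordinates with zero count are zero.
> 4. Set $M_i\leftarrow M_i+n_i$, $\alpha=n_i/M_i$, and $R_i\leftarrow(1-\alpha)R_i+\alpha F(\tilde a_i)$.

In a one-step game, step 4 reads $Q_i\leftarrow(1-\alpha)Q_i+\alpha F(\tilde a_i)$. Agents do not communicate and need not know $N$ or $K$. A superscript $t$ denotes the value after $t$ rounds, and $x_i^t=x(R_i^t)$.

## 6 Theoretical Results

We first characterize sound kernels, which does not depend on any algorithm. We then apply the characterization to rules based on distance, and finally analyze Algorithm 1.

**Theorem 1.** *Let $K$ be a visibility kernel.*

*(a) $K$ is sound for pairwise monotone games if and only if it is PSD.*

*(b) $K$ is sound for all monotone games if and only if it is a Green kernel.*

*When either condition fails there is a trap, which is pairwise in case (a).*

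*Proof (Sketch).* Both conditions imply $\sum_id_i\langle F(y_i),x_i-y_i\rangle\le0$: on average, agents do no better than by imitating those they see. In a local equilibrium this sum equals $\sum_id_i\,\mathrm{Ex}(y_i)$. Conversely, one positive off-diagonal entry of $G^{-1}$ is enough to build a trap from a congestion game with two resources. ∎

The gap between the two conditions depends on dimension.

**Theorem 2.**

*(a) FOR on $\mathbb R^D$ is not sound for pairwise monotone games, for any $D$ and $\rho$.*

*(b) PDO on $\mathbb R^D$ is sound for pairwise monotone games. For $D=1$ it is sound for all monotone games.*

*(c) Let $D\ge2$ and let $K(z,z')=\varphi(|z-z'|)$ be a visibility kernel on $\mathbb R^D$ with $\varphi$ nonincreasing. Then $K$ is sound for all monotone games if and only if $\varphi$ is constant on $(0,\infty)$.*

*(d) On $\mathbb Z^D$, let $K(z,z')=\mathbb E_z[e^{-\lambda\sigma(z')}]$, where $\sigma(z')$ is the time at which simple random walk first hits $z'$. Then $K$ is sound for all monotone games, and $0<K\le K_{\rm PDO}$.*

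*Proof (Sketch).* For (c), the Green property applied to points on a circle gives $\varphi(r)\le\mathbb E\varphi(rU)$, where $U$ is the length of a random chord of the unit circle. Since $\mathbb E\log U=0$, a submartingale argument makes $\varphi$ constant. ∎

Thus, in the plane, a nonincreasing visibility rule is sound for all monotone games only if it ignores distance. On a grid there is a repair. A PDO agent obtains the kernel in (d) by keeping each sighting with probability $K/K_{\rm PDO}$, which depends only on the relative position.

The failure of PDO does not require a specially chosen placement.

**Theorem 3.** *Place $N$ agents independently and uniformly in a disc, with PDO visibility. With probability tending to one as $N\to\infty$, this population has a trap.*

*Proof (Sketch).* The agents in a small thin ring form a larger share of the view at its centre than on the ring itself. The construction behind Theorem 1(b) turns this into a trap. ∎

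Here the game depends on the placement, and we claim no lower bound on its error that is uniform in $N$.

For learning we need two assumptions.

**Assumption 1.** Locations are fixed within a round and may otherwise be any function of the past. In every round $k\le d_i\le\kappa k$ for all $i$, where $k,\kappa\ge1$.

**Assumption 2.** Given the past, agent $i$ sees the trajectory of agent $j$ in an episode with probability $W_{ij}$, independently over $j$ and over episodes, and independently of the trajectories.

No connectivity or mixing is required. For PDO on a grid with at most one agent per cell, Assumption 1 holds with $k=1$ and $\kappa=\sum_zK(0,z)$. Define
$$\varepsilon_m=0\ \text{ for pairwise games},\qquad \varepsilon_m=\Lambda H\sqrt{2L/(mk)}\ \text{ otherwise}.$$

**Theorem 4.** *Let the game be monotone. Suppose that $K$ is a Green kernel, or that $K$ is PSD and the game is pairwise. Under Assumptions 1 and 2, for all $\tau\in(0,1]$ and $T\ge1$,*
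$$\frac1N\sum_i\mathbb E\Big[\|x_i^T-\mu^\tau\|_1+\|Q_i^T-Q^\tau\|_\infty\Big]\le\frac C\tau\left(\sqrt{\frac{\log(eT)}T}+\varepsilon_m\right),\tag{3}$$
*where $C$ depends only on $H,L,\Lambda,\kappa$. Moreover, $\mathbb E\,\mathrm{Ex}(\bar x^T)$ is at most $\tau H\log|\mathcal A|$ plus the right side of (3).*

*Proof (Sketch).* Weight each agent's Kullback–Leibler divergence from equilibrium by its number of sightings. The inequality behind Theorem 1 makes the first-order drift of the sum nonpositive, wherever the agents stand. ∎

Under PDO, in a pairwise monotone game, $m=1$ and $\tau=T^{-1/4}$ therefore give exploitability $O(T^{-1/4}\sqrt{\log T})$. No residual error comes from seeing few agents.

Identical agents who know the game could compute $\mu^\tau$ without observing anyone. Observation becomes necessary when preferences are private. Let agent $i$ have rewards $F(\mu)+\xi_i$, where the tables $\xi_i\in[0,1]^{HL}$ are i.i.d. from a law that no agent knows. The agent uses $R_i+\xi_i$ in step 1. The equilibrium now solves $\mu^\tau=\mathbb E\,x(F(\mu^\tau)+\xi_1)$, and a solution exists by Brouwer's theorem.

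**Theorem 5.** *In the setting of Theorem 4 with private preferences, let the locations follow a deterministic schedule. Then (3) holds with targets $x(F(\mu^\tau)+\xi_i)$ and $Q_{F(\mu^\tau)+\xi_i}$ for agent $i$, and with $\varepsilon_m+k^{-1/4}$ in place of $\varepsilon_m$.*

*Proof (Sketch).* Private preferences add one term to the drift. A Rademacher bound controls it uniformly over profiles. ∎

Finally, unsound kernels do mislead the algorithm.

**Theorem 6.** *Let locations be fixed, let Assumption 2 hold, and let the initial tables be arbitrary.*

*(a) For every trap there are $c,\tau_0,m_0>0$ such that, for $\tau\le\tau_0$ and $m\ge m_0$, with positive probability $\liminf_t\mathrm{Ex}(\bar x^t)\ge c$.*

*(b) Under FOR, suppose that some agent sees two agents who do not see each other. Then the matrix $(W_{ij}/d_i)$ has a negative eigenvalue $-\theta$. In the two-action game $F_a(\mu)=1-\mu(a)$, for every $\tau<\theta/2$ and all $m,S$, the probability that all $Q_i^t$ converge to the Nash $Q$-function is zero.*

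*Proof (Sketch).* Strict best responses reinforce themselves, which gives (a). In (b) the equilibrium is linearly unstable, and the Dirichlet noise pushes the process away from it. ∎

In (b), $Q^\tau$ equals the Nash $Q$-function at every temperature, so regularization is not the cause. For the three groups of Section 4, $\theta=1/6$ whatever their common size.

## 7 Related Work

Yang et al. [2] introduced mean field $Q$-learning. The FOR and PDO settings and the Dirichlet sampling step are from [1]. Benjamin and Abate [11] improve local estimates of the mean field through communication, and Anand and Karmarkar [12] study subsampling in cooperative problems. Independent learning from realized rewards [13] is a different problem, since there the feedback comes from the true mean field. Frick, Iijima and Ishii [14] study agents who mistake their neighbours for society, in coordination games with assortative matching.

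Learning in monotone games with access to the true mean field is analyzed in [4, 5]. Zhang et al. [6] allow graphon interactions and assume that the joint game of all agents is monotone. We assume only that the underlying mean field game is monotone and ask what the kernel must satisfy. The Kullback–Leibler potential in Theorem 4 is standard in that literature and for Boltzmann $Q$-learning [23].

The closest results concern network games. Bramoullé, Kranton and D'Amours [7] and Parise and Ozdaglar [8] obtain uniqueness and stability by comparing the lowest eigenvalue, or a norm, of the network with the concavity of payoffs. Hussain et al. [9] and Leonte et al. [10] prove convergence of $Q$-learning when the temperature exceeds a threshold set by the network. Sufficiency in Theorem 1(a) is a version of the lowest-eigenvalue idea, and positive definiteness plays a similar role in ecological competition [15]. To our knowledge, Theorems 1(b), 2(c) and 3 have no counterpart in this work. They show that positive definiteness is not enough for nonlinear rewards, and identify what is.

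Inverse M-matrices have been part of potential theory since Choquet and Deny [16]; see [17]. Pairing such sign patterns with monotone nonlinearities, as in Lemma 1, is a classical device in stability theory [18]. Theorem 2(c) is in the spirit of the fact that genuinely multidimensional Lévy processes do not hit points [19], though our proof is direct.

## 8 Conclusion

Local observation can replace the mean field in pairwise monotone games exactly when visibility is positive semidefinite, and in all monotone games exactly when it is a Green kernel. The shape of the visibility rule decides this, and seeing most of the population does not compensate for the wrong shape.

These results concern agents who treat their view as the mean field. They do not rule out schemes that use communication or shared coordinates. For example, counting only the agents in one's own cell of an agreed partition gives a Green kernel. We have not treated directional fields of view, transitions that depend on the mean field, or the neural implementation of [1].

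## References

[1] S. G. Subramanian, M. E. Taylor, M. Crowley, P. Poupart. Partially observable mean field reinforcement learning. AAMAS, 2021.

[2] Y. Yang, R. Luo, M. Li, M. Zhou, W. Zhang, J. Wang. Mean field multi-agent reinforcement learning. ICML, 2018.

[3] J.-M. Lasry, P.-L. Lions. Mean field games. *Japanese J. Math.*, 2007.

[4] S. Perrin et al. Fictitious play for mean field games: continuous time analysis and applications. NeurIPS, 2020.

[5] J. Pérolat et al. Scaling mean field games by online mirror descent. AAMAS, 2022.

[6] F. Zhang, V. Y. F. Tan, Z. Wang, Z. Yang. Learning regularized monotone graphon mean-field games. arXiv:2310.08089.

[7] Y. Bramoullé, R. Kranton, M. D'Amours. Strategic interaction and networks. *Amer. Econ. Rev.*, 2014.

[8] F. Parise, A. Ozdaglar. A variational inequality framework for network games. *Games Econ. Behav.*, 2019.

[9] A. Hussain, D. Leonte, F. Belardinelli, G. Piliouras. Stability of multi-agent learning: convergence in network games with many players. arXiv:2307.13922.

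[10] D. Leonte, A. Hussain, R. Huser, F. Belardinelli, D. Paccagnan. Convergence and connectivity: dynamics of multi-agent Q-learning in random networks. arXiv:2503.10186.

[11] P. Benjamin, A. Abate. Networked communication for mean-field games with function approximation and empirical mean-field estimation. arXiv:2408.11607.

[12] E. Anand, I. Karmarkar. Learning approximate Nash equilibria in cooperative multi-agent reinforcement learning via mean-field subsampling. arXiv:2603.03759.

[13] B. Yardim, S. Cayci, M. Geist, N. He. Policy mirror ascent for efficient and independent learning in mean field games. ICML, 2023.

[14] M. Frick, R. Iijima, Y. Ishii. Dispersed behavior and perceptions in assortative societies. *Amer. Econ. Rev.*, 2022.

[15] S. Pigolotti, C. López, E. Hernández-García. Species clustering in competitive Lotka–Volterra models. *Phys. Rev. Lett.*, 2007.

[16] G. Choquet, J. Deny. Modèles finis en théorie du potentiel. *J. Analyse Math.*, 1956.

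[17] C. Dellacherie, S. Martínez, J. San Martín. *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.

[18] J. C. Willems, R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Automat. Control*, 1968.

[19] H. Kesten. Hitting probabilities of single points for processes with stationary independent increments. *Mem. AMS* 93, 1969.

[20] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.

[21] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités* XXXIII, 1999.

[22] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

[23] S. Leonardos, G. Piliouras, K. Spendlove. Exploration-exploitation in multi-agent competition: convergence with bounded rationality. NeurIPS, 2021.

## Appendix A: Proofs of the Theorems

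We often group agents by location. The occupied locations are *sites* $u=1,\dots,n$, with kernel matrix $G$ and $\nu_u$ agents at site $u$. Put $d_u=(G\nu)_u$ and $P_{uv}=G_{uv}\nu_v/d_u$. Unit vectors are written $e_u$.

### A.1 Theorem 1: sufficiency

**Lemma 1.** *Let the game be monotone. Suppose that $K$ is Green, or that $K$ is PSD and the game is pairwise. For every population, every profile and every $\mu\in\mathcal M$,*
$$\sum_id_i\langle F(y_i),x_i-y_i\rangle\le0,\tag{4}$$
$$\sum_id_i\langle F(y_i)-F(\mu),x_i-\mu\rangle\le0.\tag{5}$$

*Proof.* Symmetry of $W$ gives $\sum_id_i(x_i-y_i)=0$. So we may subtract $F(\mu)$ from each $F(y_i)$ in (4). Adding $\sum_id_i\langle F(y_i)-F(\mu),y_i-\mu\rangle\le0$ then gives (5). It remains to prove (4).

*Pairwise case.* Let $A$ be the linear part of $F$ and $\delta_i=x_i-\mu$. The sum in (4) equals
$$\sum_{j,l}E_{jl}\langle A\delta_j,\delta_l\rangle,\qquad E=W-W\operatorname{diag}(d)^{-1}W.$$
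The matrix $V=\operatorname{diag}(d)^{-1/2}W\operatorname{diag}(d)^{-1/2}$ is PSD and similar to a stochastic matrix, so its spectrum lies in $[0,1]$. Since $E$ is congruent to $V-V^2$, it is PSD, and hence a sum of matrices $vv^\top$. Each contributes $\langle A\delta,\delta\rangle$ with $\delta=\sum_jv_j\delta_j$. This $\delta$ is a multiple of a difference of two points of $\mathcal M$, so the contribution is nonpositive.

*Green case.* Let $J=G^{-1}$ and let $X_u$ be the sum of the occupancies at site $u$. Then $X_u=\sum_vJ_{uv}d_vy_v$ and $\nu_u=\sum_vJ_{uv}d_v$. Hence
$$X_u-\nu_uy_u=\sum_vJ_{uv}d_v(y_v-y_u).$$
The sum in (4) is therefore
$$\sum_ud_u\langle F(y_u),X_u-\nu_uy_u\rangle=\sum_{u<v}(-J_{uv})\,d_ud_v\,\langle F(y_u)-F(y_v),y_u-y_v\rangle\le0.\qquad∎$$

In a local equilibrium, $\langle F(y_i),x_i-y_i\rangle=\mathrm{Ex}(y_i)\ge0$. By (4) all these terms vanish, which proves sufficiency in both parts.

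If the Nash equilibrium $\mu^*$ is unique and $G$ is invertible, we also get $X_u=\sum_v(G^{-1})_{uv}d_v\mu^*=\nu_u\mu^*$. Thus the true mean field $\bar x$ equals $\mu^*$ as well.

### A.2 Theorem 1: necessity

**Lemma 2.** *Suppose that a one-step game with real rewards has a smooth concave potential and at least two actions. Suppose also that some local equilibrium uses every action and gives each agent its unique best action. Then the population has a trap, which is pairwise if the game is.*

*Proof.* Small changes of $F$ preserve unique best actions. Replace $F(\mu)$ by $F(\mu)-\epsilon\mu$ to make the potential strongly concave. Since $\bar x$ has full support, it is a Nash equilibrium only if $F(\bar x)$ is a constant vector. In that case add a small constant to the reward of one action. Finally, rescale the rewards into $[0,1]$. ∎

**Kernels that are not PSD.** Choose sites on which $G$ is not PSD, with one agent at each. Then $P$ is similar to a symmetric matrix congruent to $G$. So $Pw=-\theta w$ for some $\theta>0$ and real $w\neq0$. Since $P$ is stochastic, $w$ is not constant.

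Let the actions be the distinct values of $w$, with rewards
$$F_a(\mu)=-\tfrac\theta2a^2-a\sum_{a'}a'\mu(a').$$
This game is pairwise and has a concave potential. Let site $u$ play $w_u$. The mean of its view is $-\theta w_u$, so it assigns action $a$ the reward $\theta(aw_u-a^2/2)$. This is maximized only at $a=w_u$. Lemma 2 gives a pairwise trap, which proves (a).

**Games with two resources.** For the remaining cases, let the actions be $1,\dots,n$ and let all agents at site $u$ play $u$. Then $\langle w,y_u\rangle=(Pw)_u$ for every $w\in\mathbb R^n$. Consider
$$F_a(\mu)=-\tfrac12g_a^2-w_a\,c(\langle w,\mu\rangle)-w'_a\,\tilde c(\langle w',\mu\rangle),$$
where $g,w,w'\in\mathbb R^n$ and $c,\tilde c$ are smooth and nondecreasing. This game has a smooth concave potential.

Say that a price vector $p\in\mathbb R^n$ *fits* $w$ if $p_u>p_v$ implies $(Pw)_u>(Pw)_v$. In that case some smooth nondecreasing $c$ satisfies $c((Pw)_u)=p_u$ for all $u$. By Lemma 2, we obtain a trap if $p$ fits $w$, $q$ fits $w'$, and for each $u$ the function
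$$a\mapsto-\tfrac12g_a^2-p_uw_a-q_uw'_a\tag{6}$$
is maximized only at $a=u$.

**Lemma 3.** *Let $n\ge2$ and let $P$ be invertible. Suppose that $g=P^{-1}e_1$ has distinct entries, and that some vector $f$ has its unique maximum at site 1 while $Pf$ attains its minimum there. Then the population has a trap.*

*Proof.* Put $p_u=-g_u$ for $u\ne1$, $p_1=\max_{u\ne1}p_u$, and $q=-be_1$ with $b>0$. For $\epsilon>0$ set
$$w=g+\epsilon P^{-1}p,\qquad w'=f+\epsilon P^{-1}q.$$
We have $Pw=e_1+\epsilon p$, and $p$ is maximal at site 1, so $p$ fits $w$. The vector $Pw'=Pf-\epsilon be_1$ has its unique minimum at site 1, so $q$ fits $w'$.

At $\epsilon=0$ and $u\ne1$, function (6) equals $g_ug_a-g_a^2/2$, which is maximized only at $a=u$. At $\epsilon=0$ and $u=1$, it equals $-g_a^2/2-p_1g_a+bf_a$, which is maximized only at $a=1$ when $b$ is large. Fix such a $b$ and then take $\epsilon$ small. ∎

Now let $K$ be PSD but not Green. There are two cases.

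**Case 1: all matrices on distinct locations are invertible.** They are then positive definite, so for some sites $J=G^{-1}$ has $J_{12}>0$. Also $J_{11}>0$. Delete the sites with $J_{u1}=0$. The restriction of $Je_1$ still solves $Gv=e_1$ on the remaining sites, so it is the first column of the new inverse. We may therefore assume that $J_{12}>0$ and $J_{u1}\ne0$ for all $u$.

We have $(P^{-1}e_1)_u=d_1J_{u1}/\nu_u$. Let $f_u=J_{u2}/\nu_u$. Then $Pf=e_2/d_2$, which attains its minimum at site 1. Take $\nu_1=1$ and the other $\nu_u$ large, so that $f$ has its unique maximum at site 1. Since no $J_{u1}$ is zero, we can also make the numbers $J_{u1}/\nu_u$ distinct. Lemma 3 applies.

**Case 2: some matrix on distinct locations is singular.** Take a minimal such set of sites and a nonzero $g^0$ with $Gg^0=0$. By minimality, $g^0$ has no zero entry. Choose $\nu$ so that the numbers $g_u=g_u^0/\nu_u$ are distinct. Then $Pg=0$.

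For a PSD kernel, Cauchy–Schwarz gives
$$|K(z,z'')-K(z',z'')|^2\le2-2K(z,z').\tag{7}$$
Locations with equal rows were identified, so $G_{uv}<1$ for $u\ne v$. No two rows of $G$ are then proportional, and the rows of $P$ are distinct. Choose $f$ such that $Pf$ has distinct entries, and put
$$w=g+\epsilon f,\qquad w'=-g+\epsilon f,\qquad p=bPf-g,\qquad q=bPf.$$
Since $Pw=Pw'=\epsilon Pf$, both price vectors fit for every $\epsilon>0$ once $b$ is large. Fix such a $b$. Function (6) equals $g_ug_a-g_a^2/2+O(\epsilon)$, so for small $\epsilon$ it is maximized only at $a=u$. This completes the proof of Theorem 1. ∎

### A.3 Theorem 2

**(a)** Three collinear points with spacing $\rho$ give the matrix
$$\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix},\tag{8}$$
whose determinant is $-1$.

**(b)** The Fourier transform of $e^{-\lambda|z|}$ is a positive multiple of $(\lambda^2+|\omega|^2)^{-(D+1)/2}$. So PDO matrices on distinct points are positive definite. On the line, order the points and let $r_u=e^{-\lambda(z_{u+1}-z_u)}$. Then $G$ is the covariance of a Gaussian Markov chain with successive correlations $r_u$. Its inverse is tridiagonal with off-diagonal entries $-r_u/(1-r_u^2)$.

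**(c)** Suppose that $\varphi=c$ on $(0,\infty)$. If $c=1$, all locations are identified and $K$ is Green. If $c<1$, then $G=(1-c)I+c\mathbf 1\mathbf 1^\top$ is positive definite, and the off-diagonal entries of its inverse are $-c/((1-c)(1-c+nc))\le0$.

Conversely, let $K$ be sound, and hence Green. If $\varphi(r)=1$ for some $r>0$, then (7) identifies any two points at distance $r$. All points are then identified and $\varphi\equiv1$. We may therefore assume that no two points are identified. We may also assume that $\varphi$ is not identically zero on $(0,\infty)$. Restrict $K$ to a plane.

Fix $r>0$. Let $z_1,\dots,z_n$ be equally spaced on the circle of radius $r$ about the origin, and put $s_n=\sum_jK(z_1,z_j)$. Their kernel matrix $G_0$ satisfies $G_0\mathbf 1=s_n\mathbf 1$. Add the origin and one further point $z$, obtaining a matrix $G$.

The Schur complement of $G_0$ in $G$ is the inverse of a $2\times2$ principal block of $G^{-1}$. That block is positive definite with nonpositive off-diagonal entries. So the off-diagonal entry of the Schur complement is nonnegative, which says that
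$$\varphi(|z|)\ge\frac{\varphi(r)}{s_n}\sum_{j=1}^n\varphi(|z-z_j|).\tag{9}$$

Let $I(\ell)=\int_{|z|\le\ell}\varphi(|z|)\,dz$, so that $0<I(\ell)\le\pi\ell^2$ for $\ell>0$. Integrating (9) over $|z|\le\ell+r$ gives
$$I(\ell+r)\ge\frac{n\varphi(r)}{s_n}\,I(\ell).$$
Since $I$ cannot grow exponentially, $\varphi(r)\le s_n/n$. The right side is a Riemann sum of a bounded piecewise monotone function. Letting $n\to\infty$,
$$\varphi(r)\le\mathbb E\,\varphi(rU),\qquad U=2\sin\Theta,\quad\Theta\text{ uniform on }(0,\pi).$$

This holds for all $r>0$. For i.i.d. copies $U_t$, the sequence $\varphi(U_1\cdots U_t)$ is therefore a bounded submartingale, and it converges almost surely. On the other hand, $\int_0^\pi\log(2\sin\theta)\,d\theta=0$. Thus $\log(U_1\cdots U_t)$ is a nondegenerate random walk with mean zero, and almost surely its upper limit is $+\infty$ and its lower limit is $-\infty$. It follows that $\varphi(0+)=\varphi(\infty)$. Being monotone, $\varphi$ is constant on $(0,\infty)$.

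**(d)** Let $Y_t$ be the walk and put $\mathcal G(z,z')=\sum_{t\ge0}e^{-\lambda t}\Pr_z(Y_t=z')$. This function is symmetric, and the strong Markov property gives $K=\mathcal G/\mathcal G(0,0)$. For a finite set of sites, let $\sigma$ be the first time $t\ge1$ at which the walk is in the set. Put $E_{uv}=\mathbb E_u[e^{-\lambda\sigma};Y_\sigma=v]$.

Summing over successive visits shows that $\mathcal G$, restricted to the sites, equals $\sum_{j\ge0}E^j=(I-E)^{-1}$. So $E$ is symmetric. It is nonnegative with row sums at most $e^{-\lambda}$. Hence $I-E$ is positive definite with nonpositive off-diagonal entries, and $K$ is Green. Finally, the walk can reach $z'$ from $z$ but needs at least $|z-z'|$ steps, so $0<K\le K_{\rm PDO}$. ∎

The repair in (d) is needed on the grid. For PDO with $\lambda=1$, take the cells $(\pm2,0)$ and $(0,\pm1)$. The Schur complement of the last two has off-diagonal entry $e^{-4}-2e^{-2\sqrt5}/(1+e^{-2})<0$. So these four cells already carry a trap.

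### A.4 Theorem 3

Each site holds one agent, and $G$ is invertible by Section A.3(b). Almost surely:

1. Every column of $J=G^{-1}$ has distinct entries.
2. For every nonempty set $A$ of agents, the numbers $(P\mathbf 1_A)_u$ with $u\notin A$ are distinct.

Indeed, each of these finitely many conditions says that a real analytic function does not vanish on the connected open set of configurations of distinct points in the plane. It suffices to check that no such function is identically zero.

For $J_{uv}-J_{uv'}$ with $v\ne v'$, we may assume $v\ne u$. Keep $z_u,z_v$ at distance one and move all other points far from them and from each other. Then $J_{uv}$ has a negative limit and $J_{uv'}$ has a nonnegative limit. For $(P\mathbf 1_A)_u-(P\mathbf 1_A)_{u'}$, do the same with some $v\in A$. The first term has a positive limit and the second tends to zero.

Centre the disc $\Omega$ at the origin. The function $z\mapsto\int_\Omega K(z,z')\,dz'$ is radial and differentiable, so it equals its value at $0$ up to $o(|z|)$. The average of $K(z,\cdot)$ over the circle of radius $r$ is
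$$1-\lambda r+O(r^2)\ \text{ at }z=0,\qquad 1-\tfrac4\pi\lambda r+O(r^2)\ \text{ at }|z|=r.$$
Since $4/\pi>1$, we can fix a small $r$ and then a sufficiently thin closed ring $\mathcal R$ about that circle, so that
$$\psi(z)=\frac{\int_{\mathcal R}K(z,z')\,dz'}{\int_\Omega K(z,z')\,dz'}\quad\text{satisfies}\quad\psi(0)>\max_{\mathcal R}\psi.$$

Let $A$ be the set of agents in $\mathcal R$. Since $K$ is Lipschitz, the uniform law of large numbers gives $\max_u|(P\mathbf 1_A)_u-\psi(z_u)|\to0$ in probability. The distance from the origin to the nearest agent also tends to zero. So, with probability tending to one, $A$ is nonempty and $P\mathbf 1_A$ is maximized only outside $A$. By property 2 the maximizer is unique; call it site 1.

For small $\epsilon>0$, the vector $f=\epsilon e_1-\mathbf 1_A$ has its unique maximum at site 1, and $Pf$ is minimal there. By property 1, $P^{-1}e_1=d_1Je_1$ has distinct entries. Lemma 3 gives a trap. ∎

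### A.5 Theorem 4

Let $\Phi(R)$ be the expectation of $V_1$ in (1) under the initial distribution. Put
$$B(R',R)=\Phi(R')-\Phi(R)-\langle R'-R,x(R)\rangle,\qquad\beta=H^2/\tau.$$

**Lemma 4.** *For all tables $R,R'$,*
$$B(R',R)+B(R,R')=\langle R'-R,x(R')-x(R)\rangle,\tag{10}$$
$$\frac1{2\beta}\|x(R')-x(R)\|_1^2\le B(R',R)\le\frac\beta2\|R'-R\|_\infty^2.\tag{11}$$
*In a monotone game, $\mu^\tau$ exists, is unique, and has $\mathrm{Ex}(\mu^\tau)\le\tau H\log|\mathcal A|$.*

*Proof.* Identity (10) is immediate. Since $\tau\log\pi_R=Q_h-V_h$, telescoping (1) shows that every policy $\pi$ with occupancy $x$ satisfies
$$\tau\,\mathbb E_\pi\sum_h\log\pi_{R,h}(a_h|s_h)=\langle R,x\rangle-\Phi(R).\tag{12}$$
Hence $B(R',R)$ is $\tau$ times the Kullback–Leibler divergence $\mathrm{KL}(\pi_R\|\pi_{R'})$ of the trajectory laws. Pinsker's inequality, applied to each of the $H$ marginals, gives the lower bound in (11).

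Write $\delta=\|x(R')-x(R)\|_1$. By (10) and the lower bound for $B(R,R')$,
$$B(R',R)\le\|R'-R\|_\infty\,\delta-\delta^2/(2\beta),$$
which gives the upper bound.

Brouwer's theorem gives $\mu^\tau$. If $\mu,\mu'$ are two fixed points, (10) and (11) give $\|\mu-\mu'\|_1^2/\beta\le\langle F(\mu)-F(\mu'),\mu-\mu'\rangle\le0$. Finally, (12) shows that $\langle R,x\rangle\le\Phi(R)$ for all $x\in\mathcal X$, and that $\langle R,x(R)\rangle\ge\Phi(R)-\tau H\log|\mathcal A|$. ∎

Write $\mathbb E_t$ for expectation given the past and the locations at the start of round $t$.

**Lemma 5.** *In every round, $\mathbb E_tn_i=md_i$ and*
$$\big\|\mathbb E_t[n_iF(\tilde a_i)]-md_iF(y_i)\big\|_\infty\le md_i\varepsilon_m.$$
*Moreover, $\mathbb E_tn_i^2\le2(m\kappa k)^2$, and $\mathbb E[1/(1+M_i^t)]\le1/(mkt)$ for $t\ge1$.*

*Proof.* Drop the index $i$. We have $\mathbb E_tn=md$ and $\mathbb E_tc=mdy$. Given the counts, $\tilde a$ has mean $c/n$. This settles the first claim when $F$ is affine.

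In general, fix one coordinate $(h,s,a)$. Given the counts, the variance of $n\tilde a$ is at most $c$. Also, $c-ny$ has mean zero and is a sum of independent terms, one for each episode and each agent $j$. Such a term is the indicator of seeing $j$, multiplied by the indicator that $j$ visits this coordinate minus $y$. Thus
$$\mathbb E_t(c-ny)^2\le m\sum_jW_{ij}(x_j-2x_jy+y^2)=mdy(1-y).$$
It follows that $\mathbb E_t(n\tilde a-ny)^2\le2mdy$. Cauchy–Schwarz over the coordinates gives $\mathbb E_t[n\|\tilde a-y\|_1]\le H\sqrt{2mdL}$. The Lipschitz condition and $d\ge k$ give the first claim.

The variable $n$ is a sum of independent Bernoulli variables. So $\mathbb E_tn^2\le(md)^2+md\le2(m\kappa k)^2$, and $\mathbb E_ts^n\le e^{-(1-s)mk}$ for $s\in[0,1]$. Iterating the last bound,
$$\mathbb E\frac1{1+M^t}=\int_0^1\mathbb E\,s^{M^t}ds\le\int_0^1e^{-(1-s)mkt}\,ds\le\frac1{mkt}.\qquad∎$$

**One round.** Put $R^*=F(\mu^\tau)$ and $x_i^*=x(R^*)=\mu^\tau$. Fix an agent and a round, and drop their indices. Let $R,M$ be the old values, $R',M'$ the new ones, and $x=x(R)$. By the definition of $B$,
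$$B(R',R^*)=B(R,R^*)+\langle R'-R,x-x^*\rangle+B(R',R).$$
Multiply by $M'=M+n$, substitute $M'(R'-R)=n(F(\tilde a)-R)$, and apply (10) to $R,R^*$. This gives
$$M'B(R',R^*)=MB(R,R^*)+n\big[\langle F(\tilde a)-R^*,x-x^*\rangle-B(R^*,R)\big]+M'B(R',R).$$

By (11), the last term is at most $\beta n^2/(2M')$, and
$$\varepsilon_m\|x-x^*\|_1-B(R^*,R)\le\beta\varepsilon_m^2/2.$$
Lemma 5 therefore yields
$$\mathbb E_t[M'B(R',R^*)]\le MB(R,R^*)+md\Big[\langle F(y)-R^*,x-x^*\rangle+\frac{\beta\varepsilon_m^2}2\Big]+\frac\beta2\,\mathbb E_t\frac{n^2}{M'}.\tag{13}$$

**Policies.** In round 1 we have $n^2/M'=n$. In later rounds $M'\ge1+M$. So Lemma 5 gives, for each agent,
$$\sum_{t=1}^T\mathbb E\frac{n^2}{M'}\le m\kappa k+\sum_{t=2}^T\frac{2(m\kappa k)^2}{mk(t-1)}\le3m\kappa^2k\log(eT).$$
Since $M_i^T\ge1$, it also gives $\mathbb E[1/M_i^T]\le2/(mkT)$.

Let $\Gamma_t=\sum_id_i\langle F(y_i)-R^*,x_i-x_i^*\rangle$, evaluated in round $t$, and let $\delta_T=N^{-1}\sum_i\mathbb E\|x_i^T-x_i^*\|_1$. Cauchy–Schwarz and (11) give
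$$\delta_T^2\le\frac{4\beta}{mkT}\cdot\frac1N\sum_i\mathbb E\big[M_i^TB(R_i^T,R^*)\big].$$
Summing (13) over agents and rounds, with $M_i^0=0$, we obtain
$$\delta_T^2\le\frac{4\beta}{NkT}\sum_{t=1}^T\mathbb E\,\Gamma_t+2\kappa\beta^2\varepsilon_m^2+\frac{6\kappa^2\beta^2\log(eT)}T.\tag{14}$$
By (5), $\Gamma_t\le0$. This proves the bound on occupancies.

**$Q$-values.** From here on, $C$ denotes constants depending only on $H,L,\Lambda,\kappa$. Step 4 of the algorithm gives $M_i^T(R_i^T-R^*)=\sum_tn_i(F(\tilde a_i)-R^*)$. Since $\|R_i^T-R^*\|_\infty\le1$,
$$mkT\,\|R_i^T-R^*\|_\infty\le\Big\|\sum_tn_i\big(F(\tilde a_i)-R^*\big)\Big\|_\infty+(mkT-M_i^T)^+.$$
The last term is at most $|\sum_t(n_i-\mathbb E_tn_i)|$. By the second moment bound in Lemma 5, this term and the martingale part of the first sum both have expected norm at most $Cmk\sqrt T$.

The conditional mean of each summand has norm at most $md_i(\Lambda\|y_i-\mu^\tau\|_1+\varepsilon_m)$. By symmetry of $W$,
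$$\sum_id_i\|y_i-\mu^\tau\|_1\le\sum_jd_j\|x_j-\mu^\tau\|_1.\tag{15}$$
Combining these bounds,
$$\frac1N\sum_i\mathbb E\|R_i^T-R^*\|_\infty\le\frac{\kappa\Lambda}T\sum_{t=0}^{T-1}\delta_t+\kappa\varepsilon_m+\frac C{\sqrt T}.$$
Now use (14), $\delta_0\le2H$, and the bound $\|Q_R-Q_{R^*}\|_\infty\le H\|R-R^*\|_\infty$, which follows from (1). This proves (3).

**Exploitability.** For $\mu\in\mathcal X$, the definition gives $\mathrm{Ex}(\mu)\le\mathrm{Ex}(\mu^\tau)+(1+2H\Lambda)\|\mu-\mu^\tau\|_1$. Since $\mathbb E\|\bar x^T-\mu^\tau\|_1\le\delta_T$, the last claim follows after enlarging $C$. ∎

### A.6 Theorem 5

Put $R^*=F(\mu^\tau)$ and $x_i^*=x(R^*+\xi_i)$. Condition on the preferences, and for agent $i$ replace $\Phi$ by $\Phi(\cdot+\xi_i)$. The derivation of (14) is unchanged.

The vectors $\zeta_i=\mu^\tau-x_i^*$ are i.i.d. with mean zero, and $\|\zeta_i\|_1\le2H$. By (5), $\Gamma_t\le\sum_id_i\langle F(y_i)-R^*,\zeta_i\rangle$. The $d_i$ are deterministic, so the terms with $R^*$ have mean zero. Symmetrization with independent uniform signs $\sigma_i$ gives
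$$\mathbb E\,\Gamma_t\le2\,\mathbb E\sup_{x\in\mathcal X^N}\sum_i\sigma_i\psi_i(x),\qquad\psi_i(x)=d_i\langle F(y_i(x)),\zeta_i\rangle.$$

We use Maurer's vector contraction inequality [22]. If real functions $\psi_i$ and vector-valued functions $\phi_i$ on a countable set satisfy $|\psi_i(x)-\psi_i(x')|\le\|\phi_i(x)-\phi_i(x')\|_2$, then
$$\mathbb E\sup_x\sum_i\sigma_i\psi_i(x)\le\sqrt2\,\mathbb E\sup_x\sum_i\langle\boldsymbol\sigma_i,\phi_i(x)\rangle,$$
where all coordinates of the $\boldsymbol\sigma_i$ are independent uniform signs.

Apply this conditionally on the $\zeta_i$, on a countable dense subset of $\mathcal X^N$, with $\phi_i(x)=2H\Lambda\sqrt{HL}\sum_jW_{ij}x_j$. Since $\sum_iW_{ij}^2\le d_j$,
$$\mathbb E\,\Gamma_t\le C\sum_j\mathbb E\Big\|\sum_iW_{ij}\boldsymbol\sigma_i\Big\|_2\le C\sum_j\sqrt{d_j}\le CN\sqrt k.$$
The first term of (14) is thus at most $C/(\tau\sqrt k)$. As $\tau\le1$, this gives the bound on occupancies.

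For the $Q$-values, replace (15) by
$$\sum_id_i\|y_i-\mu^\tau\|_1\le\sum_jd_j\|x_j-x_j^*\|_1+\sum_i\Big\|\sum_jW_{ij}\zeta_j\Big\|_1.$$
The new sum has expectation at most $CN\sqrt k$, and so adds at most $Ck^{-1/2}$ to the final bound. ∎

### A.7 Theorem 6

**(a)** Let $a_i$ and $y_i^\circ$ be the actions and views of the trap. Choose $\gamma>0$ such that $a_i$ beats every other action under $F(y_i^\circ)$ by at least $3\gamma$, for all $i$. Call the tables *good* if $\|R_i-F(y_i^\circ)\|_\infty\le\gamma$ for all $i$. When they are good, every policy is within $\delta=2|\mathcal A|e^{-\gamma/\tau}$ of the pure action $a_i$ in $\ell^1$.

Modify the process by making every agent play $a_i$ in any round that starts with tables that are not good. In the modified process, each view is always within $\delta$ of $y_i^\circ$. Lemma 5, with $k=1$, and the strong law for bounded martingale differences give
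$$\limsup_t\|R_i^t-F(y_i^\circ)\|_\infty\le\Lambda\delta+\varepsilon_m\quad\text{almost surely}.$$
The right side is less than $\gamma$ for small $\tau$ and large $m$. So there is a $t_0$ such that, with positive probability, the tables are good at all times $t\ge t_0$.

Boltzmann policies have full support. Hence the law of the first $t_0$ rounds of the modified process is absolutely continuous with respect to that of the true process. From good tables the two processes have the same transitions. The event therefore has positive probability for the true process too.

On this event $\bar x^t$ stays within $\delta$ of the trap's mean field $\bar x$. By continuity, $\mathrm{Ex}(\bar x^t)\ge\mathrm{Ex}(\bar x)/2>0$ when $\tau$ is small.

**(b)** The matrix $W$ contains (8) as a principal submatrix, so $P=(W_{ij}/d_i)$ has a negative eigenvalue $-\theta$. Discard agents who see nobody else. They do not affect the others or the negative eigenvalues.

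Under FOR, $n_i=md_i$ in every round, so the learning rate in round $t$ is $1/t$. Let $v_i^t$ be the average of $\tilde a_i(1)$ over the first $t$ rounds. For $t\ge1$ we have $Q_i^t(0)=v_i^t$ and $Q_i^t(1)=1-v_i^t$. Agent $i$ then plays action 1 with probability
$$\chi(v_i^t)=\frac1{1+e^{(2v_i^t-1)/\tau}}.$$
Applying $\chi$ coordinatewise,
$$v^{t+1}=v^t+\frac{f(v^t)+\eta^{t+1}}{t+1},\qquad f(v)=P\chi(v)-v,$$
where the $\eta^{t+1}$ are bounded martingale differences. The Nash $Q$-values correspond to $v^*=\frac12\mathbf 1$. Here $f(v^*)=0$, and the Jacobian $-I-P/(2\tau)$ has the eigenvalue $\theta/(2\tau)-1>0$.

We use Pemantle's nonconvergence theorem ([20, Theorem 1]; see also [21, Theorem 9.1]). For a recursion of this form, suppose that $f$ is smooth, $f(v^*)=0$, the Jacobian at $v^*$ has an eigenvalue with positive real part, and for some $c>0$ the conditional mean of $\langle\eta^{t+1},u\rangle^+$ is at least $c$ for all $t$ and all unit vectors $u$. Then $\Pr(v^t\to v^*)=0$.

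Only the noise condition remains. Each action has probability at least $\chi(1)>0$, and $d_i\ge2$. So each agent sees both actions with probability bounded below. Given all actions, the Dirichlet samples of different agents are independent. For an agent who saw both actions, the variance of $\tilde a_i(1)$ is bounded below.

The conditional covariance of $\eta^{t+1}$ is therefore at least $c'I$ for some constant $c'>0$. A mean-zero variable $Z$ with $|Z|\le b$ satisfies $\mathbb EZ^+\ge\mathbb EZ^2/(2b)$. Applying this to $Z=\langle\eta^{t+1},u\rangle$ verifies the condition. ∎
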